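\documentclass[12pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{remark}{Remark}

\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathop{\mathbb{E}}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cor}{cor}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\col}{col}
\DeclareMathOperator{\codim}{codim}

\title{Almost Every Quadratic Form Needs $\Omega(k\log q)$ Bits of Bandwidth
on Constant-Rate Linear Codes over Polynomial-Size Fields}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A message $\mathbf f\in\F_q^k$ is stored under a linear code, one symbol per
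server, and a user wants $g(\mathbf f)$ while downloading few bits. Decoding
the message costs about $k\log_2q$ bits. For full-length Reed-Solomon codes of
constant rate over suitable extension fields, Shutty and Wootters showed that
$O(k)$ bits suffice for every linear $g$. Blackwell and Wootters asked for the
correct bound when $g$ is an arbitrary quadratic function.

We show that it is $\Theta(k\log q)$, for \emph{every} linear code of constant
rate over a field of size at most polynomial in $k$. The lower bound holds for
almost every quadratic form. It applies to adaptive, randomized schemes with
arbitrary local computation, even if they only predict $g(\mathbf f)$ with
advantage $q^{-ck}$ for a small constant $c$. When $q\le k^{1+o(1)}$, which
covers full-length Reed-Solomon codes of every constant rate, the bound is
$(1-o(1))k\log_2q$. For MDS codes of constant rate above $1/4$ in fixed
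characteristic, the bound $\Omega(k\log q)$ persists up to $q=2^{c\sqrt k}$.
Our hard forms are random rather than explicit.
\end{abstract}

\section{Introduction}

Consider a storage system that holds a message $\mathbf f\in\F_q^k$ as a
codeword of length $n$, with one symbol on each of $n$ servers. A user needs a
single value $g(\mathbf f)\in\F_q$. The servers will compute anything on their
own symbols, and the cost is the \emph{bandwidth}, the total number of bits
that they send back. The user can always fetch $k$ suitable symbols and decode.
This naive scheme moves about $k\log_2q$ bits to deliver an answer of
$\log_2q$ bits.

For Reed-Solomon (RS) codes and linear $g$, decoding can be very wasteful. This
was first seen for the repair of a lost symbol \cite{GW17,TYB17,CT22}. Shutty
and Wootters \cite{SW22} then showed that a full-length RS code of any constant
rate, over an extension of a large enough constant-size field, lets the user
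evaluate every linear function with $O(k)$ bits. They also observed that some
quadratic functions are just as cheap: at rates below $1/2$, the servers can
square their symbols and run the linear scheme on the result.

Blackwell and Wootters \cite{BW26} began the study of lower bounds for
non-linear $g$. They focus on a single monomial $f_if_j$, where the scale is
$2\log_2q$ bits. For arbitrary quadratic functions they note a lower bound of
$k$ bits and ask for the truth. An earlier version of their paper asks
specifically whether about $k\log_2q$ bits are needed in the regime of
\cite{SW22}. The underlying question is the following.

\begin{center}\itshape
Can a code of constant rate do for all quadratic functions\\
what Reed-Solomon codes do for all linear functions?
\end{center}

\paragraph{Main Result in a Nutshell.}
Over fields of size polynomial in $k$, no linear code can. Whatever the code
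and however small its constant rate, almost every quadratic form costs a
constant fraction of the naive bandwidth. On the very codes of \cite{SW22},
that fraction is $1-o(1)$.

\subsection{Evaluation Schemes for Quadratic Forms}

Logarithms are to base $2$. A \emph{linear code} of length $n$ is a list of
linear forms $L_1,\dots,L_n$ spanning the dual of $\F_q^k$, and server $i$
holds $L_i(\mathbf f)$. The \emph{rate} is $k/n$. The code is \emph{MDS} if any
$k$ of the forms are independent. RS codes are the MDS codes with
$L_i(\mathbf f)=\sum_{j<k}f_j\alpha_i^j$ for distinct $\alpha_i\in\F_q$, and
they are \emph{full-length} if $n=q$. A \emph{quadratic form} is a polynomial
$g(\mathbf f)=\sum_{a\le b}g_{ab}f_af_b$. Its \emph{rank} is that of the
bilinear form $g(x+y)-g(x)-g(y)$.

\begin{definition}[Scheme]
An $s$-server, $t$-bit scheme $\Pi$ is a binary decision tree of depth at most
$t$. Each internal node names a server $i$ and an arbitrary \emph{leakage
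function} $\F_q\to\{0,1\}$, and branches on its value at the symbol of server
$i$. Each path from the root names at most $s$ distinct servers. The
\emph{transcript} $\Pi(\mathbf f)$ is the leaf reached on the message
$\mathbf f$.
\end{definition}

\begin{definition}[Hardness]
The \emph{advantage} of $\Pi$ for $g$ is the statistical distance between
$(\Pi(\mathbf f),g(\mathbf f))$ and $(\Pi(\mathbf f),u)$, where
$\mathbf f\in\F_q^k$ and $u\in\F_q$ are uniform and independent. We call $g$
\emph{$(s,t,\kappa)$-hard} if every $s$-server, $t$-bit scheme has advantage at
most $\kappa$ for $g$.
\end{definition}

If $g$ is $(s,t,\kappa)$-hard, then no such scheme guesses $g(\mathbf f)$ with
probability above $1/q+\kappa$ on a uniform message. By averaging, neither does
a randomized scheme. The schemes of \cite{SW22,BW26} are the special case that
is non-adaptive and always correct. Note that the scheme, including its choice
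of servers, may depend on $g$, while the code may not.

\subsection{Our Results}

In each theorem, the meaning of ``large $k$'' depends only on the constants
fixed at the start of the statement.

\begin{theorem}[Main Theorem]\label{thm:main}
For all integers $M,C\ge1$ there is $c>0$ such that the following holds for
large $k$. Let $q\le k^C$, and fix any linear code of dimension $k$ and length
$n\le k^C$ over $\F_q$. Then all but a $q^{-ck^2}$ fraction of quadratic forms
are $(Mk,\ ck\log q,\ q^{-ck})$-hard.
\end{theorem}

For a code of rate at least $1/M$, the limit of $Mk$ servers is no restriction,
and the naive scheme shows that the bound has the right order. Our constant $c$
is very small. When the field is not much larger than $k$, a simpler argument
gives the optimal constant.

\begin{theorem}\label{thm:sharp}
For all integers $M,C\ge1$ and $\eps\in(0,1)$ there is $c>0$ such that the
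following holds for large $k$. Let $q\le k^{1+\eps/(4M)}$ and $n\le k^C$, and
fix any encoding $\F_q^k\to\F_q^n$, linear or not. Then all but a $q^{-ck^2}$
fraction of quadratic forms are $(Mk,\ (1-\eps)k\log q,\ q^{-ck})$-hard.
\end{theorem}

The proof of Theorem~\ref{thm:main} also describes the exceptions. Up to
changes of small rank, they have barely more than linearly many degrees of
freedom. For comparison, the forms obtained by squaring in \cite{SW22} have
$\Theta(k)$ coefficients.

\begin{theorem}\label{thm:structure}
For all integers $M,C\ge1$ and $\eta\in(0,1)$ there is $c>0$ such that the
following holds for large $k$. Let $k\le q\le k^C$, and fix any linear code of
dimension $k$ and length $n\le k^C$ over $\F_q$. There is a list of at most
$2^{k^{1+\eta}}$ quadratic forms such that every quadratic form that is not
$(Mk,\ ck\log q,\ q^{-ck})$-hard differs from a listed one by a form of rank at
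most $\eta k$.
\end{theorem}

Finally, at higher rates we can allow much larger fields. This is the only
result that uses a deep outside input, a theorem of Green and Peluse
\cite{GP26}.

\begin{theorem}\label{thm:large}
For every prime $p$ and $\rho>1/4$ there is $c>0$ such that the following holds
for large $k$. Let $q=p^e$ with $e\le c\sqrt k$, and fix any MDS code of
dimension $k$ and length $n\le k/\rho$ over $\F_q$. Then all but a $q^{-ck^2}$
fraction of quadratic forms are $(n,\ ck\log q,\ q^{-ck})$-hard.
\end{theorem}

Here are three consequences for RS codes.
\begin{itemize}
\item On the full-length, constant-rate codes of \cite{SW22}, every linear
function costs $O(k)$ bits and almost every quadratic form costs
$(1-o(1))k\log q$ bits.
\item On any RS code with $q\le k^C$, almost every quadratic form costs
$\omega(k)$ bits with \emph{no} limit on the number of servers. Indeed, a
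scheme of $Mk$ bits contacts at most $Mk$ servers, and $M$ is arbitrary.
\item Share a secret $y$ by choosing $\mathbf f$ uniformly with
$g(\mathbf f)=y$ and handing out its RS symbols. Each share is as long as the
secret, and any $k$ shares recover it. At constant rate, with $q\le k^C$ and for
almost every $g$, this scheme withstands $\Omega(k\log q)$ bits of adaptive
local leakage with error $q^{-\Omega(k)}$, in every characteristic
(Observation~\ref{obs:share}). At full length it withstands $(1-\eps)k\log q$
bits.
\end{itemize}

\subsection{Technical Overview}

The messages that reach one leaf of a scheme are cut out by a separate
condition on each symbol. So it is enough to show that $\psi(g(x))$, for an
additive character $\psi$, has correlation $q^{-\Omega(k)}$ with every product
$\prod_i\phi_i(L_i(x))$ of bounded functions. For one fixed product, a random
$g$ fails this with probability $q^{-\Omega(k^2)}$. When $q$ is close to $k$, a
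union bound then gives Theorem~\ref{thm:sharp}. But when $q=k^3$, say, a single
leakage function already takes more bits to describe than $g$ does. Our task is
to show that almost none of this freedom is of any use.

\paragraph{Step 1: Isolating servers.}
We show that any $O(k)$ linear forms become well separated on some subspace of
small codimension. There, the correlation is at most a product of $\Omega(k)$
Gowers norms $\|\phi_i\|_{U^r}$, where $r$ is a large constant that depends on
the rate (Section~\ref{sec:isolate}).

\paragraph{Step 2: Few tests for a Gowers norm.}
The norms that matter have size $q^{-\eps}$, so we need an inverse theorem for
$U^r$ with polynomial bounds. We need very little structure from it, only a
short description. Cut a field element into $m\gg r$ pieces. We show that a
function of large $U^r$ norm correlates with a product of functions that each
read fewer than $r$ pieces. Such a \emph{test} is described by $q^{O(r/m)}$
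bits (Section~\ref{sec:key}).

\paragraph{Step 3: Replacing leakage functions by tests.}
Using Steps 1 and 2, we exchange $\Omega(k)$ of the $\phi_i$ for tests, at the
cost of raising the correlation to a constant power. After a constant number of
rounds few servers remain, and we fix their symbols
(Section~\ref{sec:replace}).

\paragraph{Step 4: Counting.}
For $m$ large, the resulting product is described by $k^{1+\eta}$ bits, and the
union bound goes through (Section~\ref{sec:finish}).

\subsection{Related Work}

\subsubsection{Computing on encoded data}

Repair is the case in which $g$ is one codeword symbol. Guruswami and Wootters
\cite{GW17} treat full-length RS codes, and \cite{TYB17,CT22} reach or approach
the cut-set bound over much larger fields. The general evaluation problem is due
to \cite{SW22}, and \cite{KKK22} gives further schemes for linear functions. The
lower bounds in \cite{SW22} are of order $k$ at constant rate, which is tight
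for linear functions.

The closest work is \cite{BW26}, which states a lower bound of $2\log q-O(1)$
for the monomials $f_if_j$ with $i\ne j$. We take our question from that paper
but use none of its results. Our theorems say nothing about individual
monomials, which have rank at most two.

\subsubsection{Secret sharing}

Local leakage resilience of Shamir's scheme was first studied in \cite{BDIR18}.
Over prime fields, recent work has reached thresholds below $n/2$
\cite{Ngu26,SuW26} and then every constant fraction of $n$ \cite{LLR26}. In
characteristic two, one bit per share can reveal the secret \cite{GW17}.
Blackwell and Wootters consider a ``multiplicative'' variant whose secret is
$f_0f_1$, and show by an example over $\F_7$ that it can leak. Our results show
that a quadratic secret does protect RS shares once the form is generic and $k$
is large. The resulting scheme is a ramp scheme: we do not claim privacy against
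$k-1$ full shares.

\subsubsection{Gowers norms and extractors}

Lemma~\ref{lem:vn} is a version of the Cauchy-Schwarz complexity argument of
Green and Tao \cite{GT10}. Nguyen \cite{Ngu26} bounds averages over MDS codes by
a product of linearly many Gowers norms, and Sun and Wootters \cite{SuW26} use a
related $U^3$ estimate. At low rates, Nguyen applies the bound to leakage whose
Gowers norms are small, such as random leakage. We must handle leakage whose
norms are large, and codes that are not MDS.

Inverse theorems with polynomial bounds are available over $\F_p^e$, for fixed
$p$, for $U^3$ \cite{GGMT} and $U^4$ \cite{GP26}. The quasipolynomial bounds for
higher orders \cite{LSS24,Mil26} give nothing at norm $q^{-\eps}$.
Lemma~\ref{lem:inverse} has a much weaker conclusion than these theorems, but
its bounds are polynomial for every order. Its proof repeatedly replaces a
function by a dual function, which is the ``stashing'' technique of Manners
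\cite{Man21}, and it is in the spirit of concatenation theorems \cite{TZ16}.
Lemma~\ref{lem:decomp} is the Hahn-Banach decomposition of Gowers and Wolf; see
\cite{Gow10}.

Random low-degree polynomials over $\F_2$ extract from any small family of
sources \cite{AGMR24,GGHNY24}, building on \cite{BHL12}. Lemma~\ref{lem:tail} is
the degree-two analogue over $\F_q$, proved by the moment method as in
\cite{BHL12,AGMR24}. Theorem~\ref{thm:sharp} is a short application of that
principle. The other three theorems concern families too large for it.

\subsection{Open Questions}

\begin{itemize}
\item Is there an explicit quadratic form that needs $\Omega(k\log q)$ bits on
RS codes of every constant rate?
\item Is the bound $(1-o(1))k\log q$ at constant rate for all polynomial-size
fields?
\item For codes of vanishing rate, does $\Omega(k\log q)$ hold when the user may
contact more than $O(k)$ servers? We prove only $\omega(k)$.
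\end{itemize}

\section{Preliminaries}

Fix a nontrivial additive character $\psi$ of $\F_q$. A complex-valued function
is \emph{bounded} if its modulus is at most $1$. Inner products
$\langle\phi,\phi'\rangle=\E\phi\overline{\phi'}$ and the norms $\|\cdot\|_1$,
$\|\cdot\|_2$ use the uniform probability measure. On a finite abelian group,
put $\Delta_h\phi(x)=\phi(x+h)\overline{\phi(x)}$ and
\[
\|\phi\|_{U^r}^{2^r}=\E_{x,h_1,\dots,h_r}\Delta_{h_1}\cdots\Delta_{h_r}\phi(x).
\]
For $r\ge2$ this defines a norm, and $\|\phi\|_{U^r}\le\|\phi\|_\infty$. On
$\F_q$ we always use the additive group.

\subsection{Correlation View}

For a set $S$ of servers of a linear code, define
\[
\cor_S(g)=\max_{\phi_i\text{ bounded}}
\Big|\E_{x\in\F_q^k}\psi(g(x))\prod_{i\in S}\phi_i(L_i(x))\Big|.
\]

\begin{observation}\label{obs:cor}
If $\cor_S(ag)\le\kappa$ for all $a\in\F_q^*$ and all $|S|\le s$, then $g$ is
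$(s,t,q2^t\kappa)$-hard for every $t$.
\end{observation}

\begin{proof}
The indicator $\Phi$ of reaching a leaf $z$ is a product of $\{0,1\}$-valued
functions of at most $s$ symbols. For $y\in\F_q$,
\[
\Big|\Pr[\Pi=z,\ g=y]-\tfrac1q\Pr[\Pi=z]\Big|
=\tfrac1q\Big|\sum_{a\ne0}\psi(-ay)\E_x\psi(ag(x))\Phi(x)\Big|\le\kappa .
\]
Sum over the at most $q2^t$ pairs $(z,y)$.
\end{proof}

\begin{observation}\label{obs:share}
Suppose $\Pi$ has advantage at most $\kappa<1/q$ for $g$. Then for all
$y,y'\in\F_q$, the distributions of the transcript given $g=y$ and given $g=y'$
are within statistical distance $4q\kappa$.
\end{observation}

\begin{proof}
We have $\Pr[g=y]\ge1/q-\kappa>0$. The vector $(q\Pr[\Pi=z,\,g=y])_z$ is within
$\ell_1$ distance $2q\kappa$ of the distribution of $\Pi$, and scaling it to
have sum $1$ moves it by at most $2q\kappa$. So each conditional distribution is
within statistical distance $2q\kappa$ of the unconditional one.
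\end{proof}

\subsection{A Random Form Against One Fixed Function}

\begin{lemma}\label{lem:tail}
Let $h\ge16$, and let $w:\F_q^k\to\mathbb C$ satisfy $\sum_x|w(x)|\le1$ and
$\max_x|w(x)|\le q^{-h}$. For a uniformly random quadratic form $g$,
\[
\Pr\Big[\Big|\sum_xw(x)\psi(g(x))\Big|\ge q^{-h/32}\Big]\le q^{-h^2/32}.
\]
\end{lemma}

\begin{proof}
Let $m=\lfloor h/2\rfloor$. The mean over $g$ of
$\psi\big(\sum_{i\le m}g(x_i)-\sum_{i\le m}g(y_i)\big)$ is $1$ if
$\sum x_ix_i^T=\sum y_iy_i^T$, and $0$ otherwise. Hence
\begin{equation}\label{eq:moment}
\E_g\Big|\sum_xw(x)\psi(g(x))\Big|^{2m}
\le\max_N\sum_{X:\,XX^T=N}\ \prod_{i=1}^m|w(x_i)|,
\end{equation}
where $X$ is the $k\times m$ matrix with columns $x_i$.

Suppose $XX^T=N$ and $X$ has rank $j$. The column spaces satisfy
$\col N\subseteq\col X$, and $N$ has rank at least $2j-m$ by Sylvester's
inequality. Thus $\dim(\col X/\col N)\le\min(j,m-j)\le m/2$. It follows that for
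at least $m/2$ indices $i$, the vector $x_i$ lies in
$\col N+\spn(x_1,\dots,x_{i-1})$. This space is determined by $N$ and the
earlier columns, and its dimension is at most $m$, so its $|w|$-mass is at most
$q^{m-h}\le q^{-h/2}$. Summing over the possible sets of such indices bounds
\eqref{eq:moment} by $2^mq^{-hm/4}$. By Markov's inequality, the probability in
the lemma is at most $(2q^{-3h/16})^m\le q^{-hm/8}\le q^{-h^2/32}$.
\end{proof}

\section{Isolating Servers in an Arbitrary Linear Code}\label{sec:isolate}

\subsection{Isolated Sets Control the Correlation}

\begin{definition}
Let $P$ be a set of linear forms on a vector space $W$ over $\F_q$. A subset
$I$ is \emph{$r$-isolated} in $P$ if $P\setminus I=T_1\cup\dots\cup T_r$, where
for each $j$ the forms in $I$ are linearly independent modulo $\spn T_j$.
\end{definition}

A subset of an $r$-isolated set is $r$-isolated, since the discarded forms can
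be added to $T_1$. Given a polynomial $G$ of degree at most two on $W$ and
functions $\phi=(\phi_L)_{L\in P}$ on $\F_q$, write
\[
\Lambda(\phi)=\E_{x\in W}\psi(G(x))\prod_{L\in P}\phi_L(L(x)).
\]
For a function $\xi$ on $\F_q$, let
$\|\xi\|_*=\min\{\|u\|_{U^r}+\|v\|_1:\xi=u+v\}$. This is a norm, and it is at
most $\|\xi\|_\infty$.

\begin{lemma}\label{lem:vn}
Let $r\ge3$, and let $I$ be $r$-isolated in $P$. If $\phi_L$ is bounded for all
$L\notin I$, then $|\Lambda(\phi)|\le\prod_{L\in I}\|\phi_L\|_*$.
\end{lemma}

\begin{proof}
By multilinearity, it suffices to show for each partition $I=I'\sqcup I''$ that
$|\Lambda(\phi)|\le\prod_{I'}\|\phi_L\|_{U^r}\prod_{I''}\|\phi_L\|_1$. The
values $L(x)$, $L\in I''$, are uniform and independent. Condition on them, so
that $x$ ranges over a coset of the common kernel $W'$ of $I''$. We must bound
the mean of the remaining factors by $\prod_{I'}\|\phi_L\|_{U^r}$.

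Let $W_j$ be the common kernel of $T_j$ in $W'$. The remaining factors can be
grouped as $F\prod_{j\le r}B_j$, where
$F=\psi(G)\prod_{L\in I'}\phi_L\circ L$ and $B_j$ is bounded and invariant under
translation by $W_j$. Averaging over translations by $W_1$ and applying
Cauchy-Schwarz gives
\[
\Big|\E_xF\prod_{j\ge1}B_j\Big|^2
\le\E_{h_1\in W_1}\E_x\Delta_{h_1}F\prod_{j\ge2}\Delta_{h_1}B_j .
\]
Each $\Delta_{h_1}B_j$ is again bounded and $W_j$-invariant. So induction and
Jensen's inequality give
\[
\Big|\E_xF\prod_jB_j\Big|^{2^r}
\le\E_{x}\ \E_{h_1\in W_1,\dots,h_r\in W_r}\Delta_{h_1}\cdots\Delta_{h_r}F(x).
\]
Since $r\ge3$, the phase $\psi(G)$ cancels on the right. The forms in $I'$ are
independent modulo $\spn(T_j\cup I'')$, so together they map each $W_j$, and
also $W'$, onto $\F_q^{I'}$. The right side therefore equals
$\prod_{I'}\|\phi_L\|_{U^r}^{2^r}$.
\end{proof}

\subsection{Finding Isolated Sets}

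In an MDS code of constant rate, every small enough set is isolated. A general
code can have many short dependencies. For example, among the $2(k-1)$ forms
$x_a$ and $x_a+x_0$, every two indices $a$ give a dependency of length four.
Restricting to $x_0=0$ and merging the forms that coincide removes them all. We
show that such a restriction always exists.

\begin{definition}
Let $(L_i)_{i\in S}$ be linear forms on $\F_q^k$. For a subspace $W$, let
$P(W)$ consist of one representative of each proportionality class of nonzero
restrictions $L_i|_W$. The forms are \emph{$(r,\beta,\gamma)$-separable} if
there is $W$ of codimension at most $\beta k$ such that every
$J\subseteq P(W)$ with $|J|\ge\beta k$ contains a set of at least $\gamma k$
forms that is $r$-isolated in $P(W)$.
\end{definition}

\begin{lemma}\label{lem:separable}
Let $M\ge1$, $\beta\in(0,1)$ and $R=\lceil M/\beta\rceil$. Any list of at most
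$Mk$ linear forms on $\F_q^k$ is $(2R-1,\ \beta,\ \beta/(4R^3))$-separable.
\end{lemma}

\begin{proof}
Choose $W$ to minimize $|P(W)|+R\codim W$, and put $P=P(W)$. Comparing with the
whole space gives $\codim W\le Mk/R\le\beta k$. Let $U$ be a subspace of the
dual $W^*$. Comparing $W$ with the common kernel of $U$ shows that, modulo $U$,
the forms of $P$ still fill at least $|P|-R\dim U$ nonzero proportionality
classes. We draw two conclusions.

First, taking $U=\spn T$ gives $|T|\le R\dim\spn T$ for every $T\subseteq P$.
By the matroid partition theorem \cite{Edm65}, this condition implies that $P$
is a disjoint union of $R$ linearly independent sets $P_1,\dots,P_R$.

Second, call $L\in P$ \emph{$U$-degenerate} if, modulo $U$, it is zero or
proportional to another member of $P$. A form that becomes zero costs one class,
and $j\ge2$ forms that merge cost $j-1\ge j/2$ classes. So at most $2R\dim U$
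forms are $U$-degenerate.

Now let $|J|\ge\beta k$. After renumbering, $|J\cap P_1|\ge\beta k/R$. Starting
from empty sets, we grow $I\subseteq J\cap P_1$ and, for each $a\ge2$, disjoint
sets $X_a,Y_a\subseteq P_a$ of size at most $|I|$, so that
\begin{equation}\label{eq:invariant}
I\cup(P_a\setminus X_a)\quad\text{and}\quad I\cup(P_a\setminus Y_a)
\quad\text{are both linearly independent.}
\end{equation}
Let $U$ be the span of $I$ and all the $X_a$ and $Y_a$, so that
$\dim U\le2R|I|$. If $|I|<\beta k/(4R^3)$, then some $L\in J\cap P_1$ is not
$U$-degenerate. In particular $L\notin I$, and we will add it to $I$.

Fix $a\ge2$. If $L$ is outside the span of $I\cup(P_a\setminus X_a)$, leave
$X_a$ unchanged. Otherwise, expand $L$ in this independent set. The members of
$I$ and $Y_a$ lie in $U$, and $L\notin P_a$ is not $U$-degenerate. Hence at
least two members of $P_a\setminus(X_a\cup Y_a)$ have nonzero coefficients.
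Moving either of them into $X_a$ keeps the first set in \eqref{eq:invariant}
independent when $L$ joins $I$. The same reasoning applies to $Y_a$. If both
sets need a new element, then each has two candidates, so we can choose
different elements. Thus all the invariants are preserved.

We finish with $|I|\ge\beta k/(4R^3)$. Since $X_a\cap Y_a=\varnothing$, the
$2R-1$ sets $P_1\setminus I$, $P_a\setminus X_a$ and $P_a\setminus Y_a$ cover
$P\setminus I$. The forms in $I$ are independent modulo the span of each.
\end{proof}

\section{A Key Bound}\label{sec:key}

\begin{definition}
Let $A\ge1$. A finite set $\cF$ of bounded functions on $\F_q$ is an
\emph{$(r,A)$-test family} if, for every $\delta\in[1/q,1/2]$ and every bounded
$\phi$ with $\|\phi\|_{U^r}\ge\delta$, some $b\in\cF$ has
$|\langle\phi,b\rangle|\ge\delta^A$.
\end{definition}

This section shows that small test families exist over all large fields.

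\begin{theorem}\label{thm:tests}
For all $r\ge2$ and $\theta\in(0,1)$ there is $A$ such that every sufficiently
large finite field $\F_q$ has an $(r,A)$-test family of size at most
$2^{q^\theta}$.
\end{theorem}

\subsection{Product Groups}

Let $\Gamma=H_1\times\dots\times H_m$ be a product of finite abelian groups. For
$J\subseteq[m]$, write $x_J=(x_i)_{i\in J}$. Call a function on $\Gamma$
\emph{low-order} if it has the form $\prod_{|J|<r}b_J(x_J)$ with every $b_J$
bounded. Products, translates and conjugates of low-order functions are
low-order.

\begin{lemma}\label{lem:inverse}
There is $A_0=A_0(m,r)$ such that, for every bounded $\phi$ on $\Gamma$ with
$\|\phi\|_{U^r}\ge\delta$, some low-order $b$ satisfies
$|\E\phi b|\ge\delta^{A_0}$.
\end{lemma}

\begin{proof}
A \emph{dual function} is one of the form
\[
D(x)=\E_{h\in\Gamma^r}\ \prod_{\omega\in\{0,1\}^r\setminus\{0\}}
\phi_\omega(x+\omega\cdot h),\qquad\phi_\omega\text{ bounded}.
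\]
For $I\subseteq[m]$, say that a function \emph{splits over $I$} if it is a convex
combination of products $\prod_{i\in I}u_i$, where $u_i$ is bounded and does not
depend on $x_i$.

\emph{Claim 1: a dual function splits over every $I$ with $|I|\ge r$.}
Choose distinct $i_1,\dots,i_r\in I$, and let $\pi_i$ be the projection of
$\Gamma$ onto its subgroup $H_i$. For fixed $x$, replacing each $h_j$ by
$h_j-\pi_{i_j}(x)$ does not change the average. The argument of $\phi_\omega$
becomes
\[
x-\sum_{j:\,\omega_j=1}\pi_{i_j}(x)+\omega\cdot h,
\]
which does not depend on $x_{i_j}$ whenever $\omega_j=1$. For each $h$, group
the factors by the least such $j$. This proves the claim.

\emph{Claim 2: if $D$ is a dual function, $F$ is bounded and
$|\E DF|\ge\kappa$, then $|\E Db|\ge\kappa^{Q}$ for some low-order $b$, where
$Q=2^{2^m}$.}
We maintain a family $\mathcal K$ of subsets of $[m]$, closed under taking
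subsets, and bounded functions $b_J(x_J)$ for $J\in\mathcal K$. We track the
quantity $\kappa'=|\E D\prod_{J\in\mathcal K}b_J|$. Initially $\mathcal K$
contains every subset, $b_{[m]}=F$, and the other $b_J$ equal $1$.

Let $I$ be a largest member of $\mathcal K$. If $|I|<r$, stop. Otherwise put
$\Psi=D\prod_{J\in\mathcal K\setminus\{I\}}b_J$. Every other $J\in\mathcal K$
omits some element of $I$, so $\Psi$ splits over $I$ by Claim~1. Let $w(x_I)$ be
the mean of $\Psi$ over the coordinates outside $I$. Then $w$ is a convex
combination of products $\prod_{i\in I}v_i(x_{I\setminus\{i\}})$ of bounded
functions, and
\[
\kappa'^2=|\E wb_I|^2\le\E|w|^2=\E\Psi\overline w .
\]
So one of these products has $|\E\Psi\prod_i\overline{v_i}|\ge\kappa'^2$.
Multiply each $\overline{v_i}$ into $b_{I\setminus\{i\}}$ and delete $I$ from
$\mathcal K$. There are at most $2^m$ deletions, which proves the claim.

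To finish, write
\[
\|\phi\|_{U^r}^{2^r}=\E_{x,h}\prod_{\omega\in\{0,1\}^r}
\phi_\omega(x+\omega\cdot h),
\]
where $\phi_\omega$ is $\phi$ for $|\omega|$ even and $\overline\phi$ for
$|\omega|$ odd. Fix a vertex $\omega$ and change variables to
$x'=x+\omega\cdot h$ and $h_j'=(-1)^{\omega_j}h_j$. For any bounded functions at
the vertices, this writes the average as $\E\phi_\omega D$, where $D$ is a dual
function built from the other vertices. By Claim~2 we can therefore replace
$\phi_\omega$ by a low-order function $b_\omega$, for each $\omega\ne0$ in turn.
With $A_0=2^rQ^{2^r}$ we obtain
\[
\Big|\E_h\E_x\phi(x)\prod_{\omega\ne0}b_\omega(x+\omega\cdot h)\Big|
\ge\delta^{A_0}.
\]
Fix the best $h$. The product is then a low-order function of $x$.
\end{proof}

\subsection{Arbitrary Finite Fields}

Prime fields have no subgroups to use, so there we use digits and control the
carries in the standard way.

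\begin{proof}[Proof of Theorem~\ref{thm:tests}]
Let $q=p^e$, $m=\lceil4r/\theta\rceil$ and $K=2^{m^2}$. We first construct a
group $\Gamma=H_1\times\dots\times H_m$ with $|H_i|\le q^{2/m}$ and
$|\Gamma|\le Kq$, an injection $\iota:\F_q\to\Gamma$, and a partition of $\F_q$
into at most $K$ parts, such that within each part
\begin{equation}\label{eq:freiman}
x+y=z+w\quad\Longleftrightarrow\quad\iota x+\iota y=\iota z+\iota w .
\end{equation}

If $e\ge m$, write $\F_q$ as a direct sum of $m$ subspaces over $\F_p$, each of
dimension at most $\lceil e/m\rceil\le2e/m$, and use a single part.

If $e<m$, identify $\F_q$ additively with $\{0,\dots,p-1\}^e$ modulo $p$. Write
each coordinate with $m$ digits in base $\ell=\lceil p^{1/m}\rceil$. Let
$H_i=(\mathbb Z/\ell)^e$, and let $\iota$ place the $i$th digits in $H_i$. Then
$|H_i|\le2^mq^{1/m}$, which gives both size bounds for large $q$. Partition
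$\F_q$ by recording which coordinates are below $p/2$ and which digits are below
$\ell/2$. There are at most $2^{e(m+1)}\le K$ parts. Within a part, each
coordinate of the integer vector $x+y-z-w$ has absolute value below $p$, and the
same combination of digits has absolute value below $\ell$. So a coordinate
vanishes modulo $p$ exactly when it vanishes as an integer, which happens
exactly when all its digit combinations vanish modulo $\ell$. This proves
\eqref{eq:freiman}.

Now let $\phi$ be bounded with $\|\phi\|_{U^r}\ge\delta$, where
$\delta\in[1/q,1/2]$. By the triangle inequality, some part $X$ has
$\|\phi1_X\|_{U^r}\ge\delta/K$. Transport $\phi1_X$ along $\iota$ to a function
$\phi'$ on $\Gamma$ that vanishes outside $\iota(X)$. A tuple indexed by
$\{0,1\}^r$ has the form $(x+\omega\cdot h)_\omega$ exactly when, on each
two-dimensional face, the two diagonals have equal sums. So by
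\eqref{eq:freiman}, $\iota$ matches such tuples in $X$ with such tuples in
$\iota(X)$. Therefore
\[
\|\phi'\|_{U^r}=(q/|\Gamma|)^{(r+1)/2^r}\|\phi1_X\|_{U^r}\ge\delta/K^2 .
\]
Lemma~\ref{lem:inverse} and $|\Gamma|\ge q$ give a low-order $b$ with
\[
|\langle\phi,\ 1_X\cdot(b\circ\iota)\rangle|\ge(\delta/K^2)^{A_0}\ge2\delta^A
\]
for a suitable $A=A(m,r)$, because $\delta\le1/2$.

Round the real and imaginary parts of each factor $b_J$ toward zero, to
multiples of $2^{-m-1}q^{-A}$. The factors stay bounded, and $b$ changes by at
most $q^{-A}\le\delta^A$ at each point. Let $\cF$ consist of all the functions
$1_X\cdot(b\circ\iota)$ with $b$ rounded in this way. It is an $(r,A)$-test
family. A member is specified by $X$ and by at most
$2^mq^{2r/m}\le2^mq^{\theta/2}$ values of $O_{m,r}(\log q)$ bits each. So
$|\cF|\le2^{q^\theta}$ for large $q$.
\end{proof}

\section{Proof of Main Theorem}

\subsection{Small Fields}

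We begin with Theorem~\ref{thm:sharp}, which contains the case $q\le k$ of
Theorem~\ref{thm:main}.

\begin{proof}[Proof of Theorem~\ref{thm:sharp}]
Partition $\F_q$ into $\ell=\lceil q/k\rceil$ blocks of size at most $k$. Either
$\ell=1$, or $q>k$ and $\ell\le2k^{\eps/(4M)}$. In both cases
$\ell\le q^{\eps/(3M)}$ for large $k$. A \emph{cell} is a set of messages
obtained by requiring each of at most $Mk$ symbols to lie in a prescribed subset
of some block. The number of cells is at most
\[
\big(1+n\ell2^{\min(q,k)}\big)^{Mk}=q^{o(k^2)} .
\]
This estimate is uniform in $q$, because either $q\le\sqrt k$ or
$\log q\ge\frac12\log k$.

Put $h=\eps k/3$, and call a cell \emph{large} if it has at least $q^h$
messages. Apply Lemma~\ref{lem:tail} to the uniform distribution on each large
cell and to each multiple $ag$ with $a\ne0$. Except with probability
$q^{o(k^2)-h^2/32}$, every $\psi(ag)$ has mean of modulus at most $q^{-h/32}$ on
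every large cell. Then $g$ is within statistical distance $q^{1-h/32}$ of
uniform on every large cell.

Fix such a $g$ and an $Mk$-server scheme of at most $(1-\eps)k\log q$ bits. Let
each contacted server also reveal the block of its symbol, which cannot decrease
the advantage. The messages are now partitioned into at most
$q^{(1-\eps)k}\ell^{Mk}\le q^{k-2h}$ cells. Those that are not large have total
probability at most $q^{-h}$. So the advantage is at most $q^{1-h/32}+q^{-h}$.
The theorem follows for small enough $c$.
\end{proof}

\subsection{Replacing Leakage Functions by Tests}\label{sec:replace}

In this subsection, $r\ge3$ and $\cF$ is an $(r,A)$-test family for $\F_q$.

\begin{lemma}\label{lem:decomp}
Let $q^{-1/2}\le\tau\le1/2$. Every bounded $\phi$ on $\F_q$ can be written as
$\sigma+\nu$, where $\sigma=\sum_{b\in\cF}\lambda_bb$ with
$\sum_b|\lambda_b|\le\tau^{-2A}$, and $\|\nu\|_*\le2\tau$.
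\end{lemma}

\begin{proof}
Consider all sums $\sigma+u+v$ with $\sigma$ as stated, $\|u\|_{U^r}\le\tau$ and
$\|v\|_1\le\tau$. They form a compact convex set that is invariant under complex
scalars of modulus one. If $\phi$ is outside this set, then some $F$ has
$|\langle F,\phi\rangle|>1$ and $|\langle F,\xi\rangle|\le1$ for all $\xi$ in
the set. The first inequality gives $\|F\|_2>1$. Applying the second to each
kind of summand gives
\[
\max_{b\in\cF}|\langle F,b\rangle|\le\tau^{2A},\qquad
\tau\|F\|_2^2\le\|F\|_{U^r},\qquad\|F\|_\infty\le1/\tau .
\]
So $\tau F$ is bounded and $\|\tau F\|_{U^r}\ge\tau^2$. Yet
$|\langle\tau F,b\rangle|<\tau^{2A}$ for all $b\in\cF$, which contradicts the
definition of a test family.
\end{proof}

\begin{lemma}\label{lem:replace}
Let $I$ be $r$-isolated in $P$, with $|I|=d\ge1$. Let $\eps\le1/6$ satisfy
$q^\eps\ge64$. Suppose all $\phi_L$ are bounded and
$|\Lambda(\phi)|\ge q^{-\eps d}$. Then we can replace the $\phi_L$ with $L\in I$
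by bounded functions, at least $d/2$ of them from $\cF$, so that the new tuple
$\phi'$ has $|\Lambda(\phi')|\ge q^{-9A\eps d}$.
\end{lemma}

\begin{proof}
Let $\tau=q^{-3\eps}$. For $L\in I$, write $\phi_L=\sigma_L+\nu_L$ as in
Lemma~\ref{lem:decomp}. Then $\|\sigma_L\|_*\le1+2\tau\le2$ and
$\|\nu_L\|_\infty\le2\tau^{-2A}$. Expand
$\Lambda(\phi)=\sum_{E\subseteq I}\Lambda_E$, where $\Lambda_E$ uses $\nu_L$ for
$L\in E$ and $\sigma_L$ for $L\in I\setminus E$.

By Lemma~\ref{lem:vn}, $|\Lambda_E|\le2^d\tau^{|E|}$. So the terms with
$|E|>d/2$ contribute at most $4^d\tau^{d/2}$ in total. Since $q^\eps\ge64$, we
have $|\Lambda(\phi)|\ge8^d\tau^{d/2}\ge2\cdot4^d\tau^{d/2}$. Hence
$|\Lambda_E|\ge2^d\tau^{d/2}$ for some $E$ with $|E|\le d/2$.

This $\Lambda_E$ is a linear combination of values $\Lambda(\phi')$ in which
$\phi'_L\in\cF$ for $L\in I\setminus E$ and $\phi'_L=\tau^{2A}\nu_L/2$ for
$L\in E$. The moduli of the coefficients sum to at most $(2\tau^{-2A})^d$. So
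one of these values has modulus at least $\tau^{(2A+1/2)d}\ge\tau^{3Ad}$.
\end{proof}

\begin{proposition}\label{prop:list}
Fix $M$, $r$, $A$ and $\beta,\gamma\in(0,1/6]$. There are $\eps>0$ and $q_0$,
depending only on these, such that the following holds for $q\ge q_0$. Suppose
that $|S|\le Mk$ and that $(L_i)_{i\in S}$ is $(r,\beta,\gamma)$-separable. Then
there is a list of at most $q^{2k}(|\cF|+1)^{Mk}$ pairs $(Z,\Theta)$, where
$Z\subseteq\F_q^k$ is an affine subspace of codimension at most $2\beta k$ and
$\Theta$ is a bounded function on $Z$, such that every quadratic form with
$\cor_S(g)\ge q^{-\eps k}$ satisfies
\begin{equation}\label{eq:witness}
\Big|\E_{x\in Z}\psi(g(x))\Theta(x)\Big|\ge q^{-\beta k}
\end{equation}
for some listed pair.
\end{proposition}

\begin{proof}
Fix a subspace $W$ that witnesses separability, and let $P=P(W)$. Neither
depends on $g$. Put
\[
d=\lceil\gamma k\rceil,\qquad N=\lceil2M/\gamma\rceil,\qquad
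\eps_j=\beta(9A)^{j-N},\qquad\eps=\gamma\eps_0,\qquad q_0=64^{1/\eps_0}.
\]
Suppose $\cor_S(g)\ge q^{-\eps k}$. Then the correlation is at least this large
on some coset $x_0+W$. As a function of $y\in W$, each factor
$\phi_i(L_i(x_0+y))$ is either constant or a bounded function of $L(y)$ for one
$L\in P$. Drop the constants and multiply together the factors that share an
$L$. With $G(y)=g(x_0+y)$, we obtain bounded functions $(\phi_L)_{L\in P}$ with
$|\Lambda(\phi)|\ge q^{-\eps k}\ge q^{-\eps_0d}$.

Let $J$ be the set of $L\in P$ whose current function is not in $\cF$. While
$|J|\ge\beta k$, choose an $r$-isolated $I\subseteq J$ of size $d$ and apply
Lemma~\ref{lem:replace}. Each round shrinks $J$ by at least $\gamma k/2$, so
there are at most $N$ rounds. After $j$ rounds we have
$|\Lambda(\phi)|\ge q^{-\eps_jd}$, and $\eps_0\le\eps_j\le1/6$, so the lemma
continues to apply. We end with $|J|<\beta k$ and
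$|\Lambda(\phi)|\ge q^{-\beta d}\ge q^{-\beta k}$.

Let $W_J$ be the common kernel of $J$ in $W$. The factors indexed by $J$ are
bounded constants on each coset of $W_J$. So for some $y_0\in W$, inequality
\eqref{eq:witness} holds with
\[
Z=x_0+y_0+W_J,\qquad\Theta(x)=\prod_{L\in P\setminus J}\phi_L(L(x-x_0)).
\]
This pair is determined by $x_0$, $y_0$, and the choice for each $L\in P$ of
either membership in $J$ or an element of $\cF$.
\end{proof}

\subsection{Counting, and Proof of Theorem~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By Theorem~\ref{thm:sharp} we may assume $k<q\le k^C$. Let $\beta=1/64$. By
Lemma~\ref{lem:separable}, the forms of any set $S$ of at most $Mk$ servers are
$(r,\beta,\gamma)$-separable, where $r\ge3$ and $\gamma$ depend only on $M$.
Theorem~\ref{thm:tests} with $\theta=1/(2C)$ gives an $(r,A)$-test family with
$|\cF|\le2^{\sqrt k}$, where $A$ depends only on $M$ and $C$. Take $\eps$ and
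the lists from Proposition~\ref{prop:list}.

Let $g$ be uniformly random. Fix a listed pair $(Z,\Theta)$ and $a\ne0$. Since
$|Z|\ge q^{k/2}$, Lemma~\ref{lem:tail} applies with $w=\Theta1_Z/|Z|$ and
$h=k/2$. It shows that $ag$ satisfies \eqref{eq:witness} with probability at
most $q^{-k^2/128}$. Take a union bound over $a$, $S$ and the pairs. The
probability that some $\cor_S(ag)$ is at least $q^{-\eps k}$ is at most
\begin{equation}\label{eq:union}
q\cdot(n+1)^{Mk}\cdot q^{2k}(|\cF|+1)^{Mk}\cdot q^{-k^2/128}.
\end{equation}
This is $2^{O(k^{3/2})}q^{-k^2/128}\le q^{-k^2/200}$ for large $k$. By
Observation~\ref{obs:cor}, every other $g$ is
$(Mk,\ ck\log q,\ q^{1+ck-\eps k})$-hard. Take $c=\min(\eps/3,1/200)$.
\end{proof}

\section{The Easy Forms, and Larger Fields}

\subsection{Structure of the Easy Forms}

\begin{proof}[Proof of Theorem~\ref{thm:structure}]
Construct the lists as in Section~\ref{sec:finish}, now with $\beta=\eta/10$ and
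$\theta=\eta/(2C)$, and let $c=\eps/3$. Over all $S$, there are
$2^{O(k^{1+\eta/2})}$ listed pairs. If $g$ is not hard, then by
Observation~\ref{obs:cor} some nonzero multiple of $g$ satisfies
\eqref{eq:witness} for some pair.

Fix a pair $(Z,\Theta)$ and put $\kappa=q^{-\beta k}$. Among the forms that
satisfy \eqref{eq:witness}, choose a maximal collection $g_1,\dots,g_N$ whose
pairwise differences have rank above $\eta k$. Restricting to the direction
space of $Z$ lowers a rank by at most $4\beta k$, so each difference still has
rank at least $6\beta k$ there. For a quadratic polynomial $G$ on $Z$, the mean
of $\Delta_h\psi(G)$ is zero unless $h$ is in the radical of its bilinear form.
Hence, for $i\ne j$ and large $k$,
\[
\Big|\E_Z\psi(g_i-g_j)\Big|\le q^{-3\beta k}\le\kappa^2/2 .
\]
For suitable $\zeta_j$ of modulus one, Cauchy-Schwarz now gives
\[
(N\kappa)^2\le\Big|\E_Z\Theta\sum_j\zeta_j\psi(g_j)\Big|^2
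\le\E_Z\Big|\sum_j\zeta_j\psi(g_j)\Big|^2\le N+N^2\kappa^2/2 .
\]
So $N\le2q^{2\beta k}$. By maximality, every form satisfying \eqref{eq:witness}
is within rank $\eta k$ of some $g_j$. List all nonzero multiples of all the
$g_j$, over all pairs. This gives at most $2^{k^{1+\eta}}$ forms for large $k$.
\end{proof}

\begin{remark}[Hard forms with short descriptions]
In the setting of Theorem~\ref{thm:structure}, let $\eta<1/3$ and
$m=\lceil k^\eta\rceil$. Identify $\F_q^k$ with $\F_{q^k}$, and consider the
$q^{km}$ forms
$x\mapsto\mathrm{Tr}_{\F_{q^k}/\F_q}\big(\sum_{j=1}^ma_jx^{1+q^j}\big)$. The
radical of the difference of two of them consists of roots of a nonzero
polynomial of degree at most $q^{2m}$. So the difference has rank at least
$k-2m>2\eta k$, and each listed form is close to at most one of them. Almost all
of these forms are therefore hard, although each is specified by only
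$O(k^{1+\eta})$ elements of $\F_q$.
\end{remark}

\subsection{MDS Codes over Larger Fields}

The proof of Theorem~\ref{thm:main} used the bound $q\le k^C$ only to make $\cF$
small. For $U^4$ in fixed characteristic, a much smaller test family is known. A
map $Q:\F_p^e\to\mathbb R/\mathbb Z$ is a \emph{polynomial of degree at most
$3$} if all its fourth additive differences vanish.

\begin{theorem}[Green and Peluse \cite{GP26}]\label{thm:gp}
For every prime $p$ there are $c_p,C_p>0$ with the following property. If
$\phi$ is bounded on $\F_p^e$ and $\|\phi\|_{U^4}\ge\delta$ with
$\delta\in(0,1/2)$, then
$|\E_x\phi(x)\exp(2\pi iQ(x))|\ge c_p\delta^{C_p}$ for some polynomial $Q$ of
degree at most $3$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:large}]
Let $M=\lceil1/\rho\rceil$. By Theorem~\ref{thm:sharp} we may assume $q>k$. By
the classification of such polynomials in \cite{TZ12}, there are $p^{O(e^3)}$
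polynomials of degree at most $3$ with $Q(0)=0$. By Theorem~\ref{thm:gp}, their
phases form a $(4,A)$-test family $\cF$, with $A$ depending only on $p$ and
$|\cF|=q^{O(e^2)}$.

Let $\beta=1/64$ and $\gamma=\min\big(\beta,\frac12(1-\frac1{4\rho})\big)$. For
large $k$ we have $\lceil\gamma k\rceil+\lceil n/4\rceil\le k$. So by the MDS
property, within any set of servers, every set of $\lceil\gamma k\rceil$ forms
is $4$-isolated: split the other forms into four nearly equal parts. Thus every
set of servers is $(4,\beta,\gamma)$-separable, with $W=\F_q^k$.

The argument of Section~\ref{sec:finish} now applies. The failure probability
\eqref{eq:union} is $q^{O(e^2k)-k^2/128}$, which is at most $q^{-k^2/200}$ when
$e\le c\sqrt k$ and $c$ is small enough. Taking also $c\le\min(\eps/3,1/200)$
completes the proof.
\end{proof}

\end{document}
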